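# Doubly exponential convergence time of undiscounted value-iteration in stochastic games with perfect information

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study undiscounted value-iteration in finite zero-sum stochastic games with perfect information, of arbitrary chain and periodicity structure. For games with $N$ states, integer rewards and transition probabilities that are multiples of $1/D$, the worst-case number of iterations per digit of accuracy in $v(n)-ng^*$ is shown to be $D^{2^{N\pm O(\log N)}}$. The upper bound holds for every starting vector, whether the limit is constant or periodic, after a transient that is linear in the size of the starting vector and the rewards. The matching lower bound lets both players move in the same state.

The time remains doubly exponential in turn-based games with $O(N)$ alternatives and a single coin toss. It also remains so in games whose stationary policies are all unichained and aperiodic. Finally, for arbitrary multichain Markov Decision Problems, we determine exactly when the reduced value-iteration operator has a uniform $n$-step contraction factor.

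KEY WORDS & PHRASES: *stochastic games; perfect information; average reward; value-iteration; number of iterations; uniform contraction factor.*

## 1. INTRODUCTION AND SUMMARY

The undiscounted value-iteration equations of a stochastic game with perfect information are

$$v(n+1)=Qv(n),\qquad n=0,1,\dots, \tag{1.1}$$

$$Qx_i=\max_{G\in\mathcal G(i)}\ \min_{k\in G}\ \{q_i^k+P_i^kx\},\qquad i\in\Omega=\{1,\dots,N\},\ x\in E^N. \tag{1.2}$$

In state $i$, player Max selects a *group* $G$ from a finite non-empty family $\mathcal G(i)$ of finite non-empty sets of alternatives. Player Min then selects $k\in G$ and pays $q_i^k$, and the next state is drawn from the probability row $P_i^k$.

A state *belongs to Max* if its groups are singletons, and *to Min* if it has only one group. The game is *turn-based* if every state belongs to one of the players. It is a Markov Decision Problem (MDP) if every state belongs to Max. We write $g^*=\lim v(n)/n$ for the gain rate vector.

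For MDP's, SCHWEITZER & FEDERGRUEN [18] proved that $v(n)-ng^*$ converges geometrically whenever it converges, at an ultimate rate that is bounded away from one. Under an assumption (H1) on the chain and periodicity structure they obtained two further results. The error contracts within $N^2-2N+2$ steps, and a communication condition (H2) decides whether the contraction is uniform in the starting vector.

For games the qualitative picture is known. The sequence $v(n)-ng^*$ is asymptotically periodic, by results of KOHLBERG [12] and NUSSBAUM [15]. Its period is at most $\binom N{\lfloor N/2\rfloor}$ (LEMMENS & SCHEUTZOW [13]). LINS [14] showed that convergent orbits of piecewise affine nonexpansive maps converge geometrically; see [2] for the case of a unique fixed point. These results do not bound the number of iterations in terms of the data.

The bounds known to us for perfect-information games are singly exponential, and they concern other questions: reachability payoffs [5,10], the gain rate [3], or damped iterations [1]. Doubly exponential behaviour was known for games with simultaneous moves (HANSEN, IBSEN-JENSEN & MILTERSEN [9]).

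Our main result determines the convergence time of (1.1) itself. Call a game *$D$-rational* ($D\ge2$) if its rewards are integers and its transition probabilities are multiples of $1/D$. Let $\bar q=\max\{1,\max|q_i^k|\}$. Th. 4.4 shows that in every such game, $v(n)-ng^*$ is within $\delta<1$ of its constant or periodic limit as soon as

$$n\ \ge\ D^{O(N^32^N)}\,\big(\bar q+\|v(0)\|+\log(1/\delta)\big). \tag{1.3}$$

Th. 5.2 shows that the exponent of $D$ must be at least of order $2^N/\sqrt N$. So the exponent in (1.3) is optimal up to a factor polynomial in $N$.

The games of th. 5.2 have exponentially many alternatives, but doubly exponential behaviour does not require this. Th. 5.3 gives turn-based games with $O(N)$ alternatives, all deterministic except for one fair coin. In these games value-iteration converges from every starting vector. Yet from $v(0)=0$ it produces no optimal strategy for Max during the first $2^{2^{N/6-1}}$ iterations. Nor is the phenomenon removed by assuming that all stationary policies are unichained and aperiodic (th. 6.2), although for MDP's this assumption implies the quadratic bound of [18].

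These examples use exact ties between alternatives. They concern the scheme (1.1), and do not bound the complexity of solving the game by other means.

Section 2 fixes the notation, and section 3 reduces $Q$ to an operator with a fixed point. The upper bound is proved in section 4 and the lower bounds in section 5. Section 6 treats the ultimate convergence rate for real data. In section 7 we characterize the existence of a uniform contraction factor for the reduced operator. For MDP's this removes (H1) from the criterion in th. 7.1 of [18].

## 2. NOTATION AND PRELIMINARIES

Let $x_{\max}=\max_ix_i$, $x_{\min}=\min_ix_i$, $\|x\|=\max_i|x_i|$ and $\|x\|_d=x_{\max}-x_{\min}$. Let $\underline 1$ be the vector of ones, and put

$$J=\binom N{\lfloor N/2\rfloor}.$$

All constants implied by $O(\cdot)$ are absolute. A *pure policy* selects one alternative in each state. A stationary strategy of Max is *greedy* for $x$ if its groups attain the maxima in (1.2).

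The following facts are known. They apply to every operator of the form (1.2).

**LEMMA 2.1.**

(a) $(Qx-Qy)_{\max}\le(x-y)_{\max}$. *Hence $Q$ is monotone and $\|Qx-Qy\|\le\|x-y\|$.*

(b) (Cf. [12].) *There is a vector $v^*$ with $Q(v^*+tg^*)=v^*+(t+1)g^*$ for all $t\ge0$.*

(c) (Cf. [15], [13].) *If $Q$ has a fixed point, then every orbit of $Q$ converges to a periodic orbit. Every periodic orbit has period at most $J$.*

Suppose numbers $\alpha^k$ are attached to the alternatives of a state, with $\max_G\min_{k\in G}\alpha^k=0$. The *restriction by $\alpha$* deletes every group that contains a negative $\alpha^k$. From the other groups it deletes the alternatives with $\alpha^k>0$. At least one group remains, and no remaining group is empty.

**LEMMA 2.2.** *Suppose every non-zero $\alpha^k$ has $|\alpha^k|\ge\lambda$, and let $|\beta^k|\le\lambda/2$ for all $k$. Then $\max_G\min_{k\in G}(\alpha^k+\beta^k)$ equals the max-min of $\beta$ over the restriction by $\alpha$.*

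**PROOF.** The sum $\alpha^k+\beta^k$ lies in $[-\lambda/2,\lambda/2]$ if $\alpha^k=0$. It is at least $\lambda/2$ if $\alpha^k>0$, and at most $-\lambda/2$ if $\alpha^k<0$. So neither kind of deletion changes the max-min. □

## 3. THE REDUCTION OF THE Q-OPERATOR

Put $a_i^k=P_i^kg^*-g_i^*$. Dividing the identity of lemma 2.1(b) by $t$ and letting $t\to\infty$ gives $\max_G\min_{k\in G}a_i^k=0$.

The *reduced operator* $T$ is obtained from $Q$ by restricting each state $i$ by $a_i$ and replacing the rewards by $q_i^k-g_i^*$. For an MDP this is the $T$-operator of [18], with the gain subtracted. If $g^*=0$, then $T=Q$.

**LEMMA 3.1.** *In a $D$-rational game, $v^*$ can be chosen such that $g^*$ and $v^*$ have a common denominator $\Delta\le(2N)!\,D^{2N}$, and $\|v^*\|\le(2N)!\,D^{2N}\bar q$.*

**PROOF.** Consider the affine functions

$$t\mapsto(q_i^k+P_i^kv-v_i-g_i)+t(P_i^kg-g_i)$$

at $(g,v)=(g^*,v^*)$. After adding a large multiple of $g^*$ to $v^*$, each has constant sign on $t\ge0$. Require both coefficients to be $\ge0$ for every function that is non-negative there, and both to be $\le0$ for every function that is non-positive.

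This is a feasible system of linear inequalities in $(g,v)$. Each solution satisfies the identity of lemma 2.1(b), and therefore has $g=g^*$. After multiplication by $D$, the system has integer coefficients bounded by $D$ and integer constants bounded by $D\bar q$. Apply Cramer's rule to a basic solution of the equations defining a minimal face. □

**THEOREM 3.2.** *Let $y(n)=Q^nx-ng^*$. Let $a$ be the least non-zero $|a_i^k|$, with $a=1$ if there is none.*

(a) $\|y(n)-v^*\|\le\|x-v^*\|$ *for all $n$.*

(b) $y(n+1)=Ty(n)$ *for all $n\ge2(2\bar q+\|x\|+2\|v^*\|)/a$.*

(c) $Tv^*=v^*$.

**PROOF.** Part (a) follows from lemma 2.1(a) and (b). Next,

$$y(n+1)_i=\max_G\min_{k\in G}\{na_i^k+(q_i^k-g_i^*+P_i^ky(n))\}.$$

Since $\|g^*\|\le\bar q$, the term in parentheses is at most $2\bar q+\|x\|+2\|v^*\|$ in absolute value. So lemma 2.2 gives (b). Taking $x=v^*$ gives (c). □

In a $D$-rational game, $a\ge1/(D\Delta)$. This first phase therefore has only singly exponential length.

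Let $V$ be the set of fixed points of $T$, and let $\mathcal P$ be the set of its periodic points. By lemma 2.1(c), $\mathcal P$ is the fixed point set of $T^{J!}$, so it is closed. Define

$$d(x)=\min_{z\in\mathcal P}\|x-z\|,\qquad L(x)=\lim_{k\to\infty}T^{kJ!}x,\qquad e(n,x)=T^nx-T^nL(x).$$

The map $L$ is nonexpansive, commutes with $T$, takes values in $\mathcal P$ and fixes every point of $\mathcal P$. Hence

$$d(Tx)\le d(x),\qquad d(T^nx)\le\|e(n,x)\|\le2\,d(T^nx). \tag{3.1}$$

The set $W=\{x\mid L(x)\in V\}$ consists of the vectors for which $T^nx$ converges.

## 4. GEOMETRIC CONVERGENCE WITH AN EXPLICIT BOUND

We first show that every orbit nearly repeats, with a short period, within a time that does not depend on the game. We then show that a point which nearly repeats is close to $\mathcal P$.

The first step is an approximate version of the antichain argument by which Lemmens and Scheutzow [13] bound exact periods.

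**LEMMA 4.1.** *For $0<\beta\le1$ there is an integer $n\le(2^N/\beta)^{O(N)}$, depending only on $N$ and $\beta$, with the following property. For every $x$ there is a $p\in\{1,\dots,2J\}$ such that*

$$\|T^{n+p}x-T^nx\|\le3N\beta\,d(x).$$

**PROOF.** We may assume $d(x)>0$. Let $z\in\mathcal P$ be nearest to $x$, and put

$$x_t=T^tx/d(x),\qquad z_t=T^tz/d(x),\qquad\phi(t,s)=(x_t-x_s)_{\max}.$$

Then $\|x_t-z_t\|\le1$ and $\phi(t+1,s+1)\le\phi(t,s)$.

Under a simultaneous shift of $t$ and $s$, the number $(z_t-z_s)_{\max}$ is both non-increasing and periodic. So it depends only on $t-s$ modulo the period of $z$. It differs from $\phi(t,s)$ by at most 2. Consequently:

(4.1) All values of $\phi$ lie in a union of $J$ intervals of length 4. For fixed $t-s$ they lie in one such interval.

Put

$$\kappa=\lceil9J/\beta\rceil,\quad\Lambda=2J(2\kappa+1),\quad\gamma=\tfrac12\beta(3\kappa)^{-2N},\quad n_1=(\Lambda+1)\lceil4(2\Lambda+1)/\gamma\rceil .$$

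I) *There are $t,s\le n_1$ with $0<|t-s|\le2J$ and $\phi(t,s)\le\beta$.*

Assume the contrary. Divide $\{0,\dots,n_1-1\}$ into blocks of $\Lambda+1$ consecutive integers. For fixed $j$ with $|j|\le\Lambda$, consider the oscillation of $\phi(t,s)$ over the pairs in one block that have $t-s=j$. By monotonicity and (4.1), these oscillations add up to at most 4 over all blocks.

So in some block $I$ the oscillation is at most $\gamma$ for every $j$. Let $\psi(j)$ be the minimum of $\phi(t,s)$ over $t,s\in I$ with $t-s=j$. Then

$$\psi(t-s)\le\phi(t,s)\le\psi(t-s)+\gamma\quad(t,s\in I),\qquad\psi(k)>\beta\quad(0<|k|\le2J). \tag{4.2}$$

Call an integer $j$ with $|j|\le2J\kappa$ *$\theta$-extreme* if

$$\psi(j+k)<\psi(j)+\psi(k)-\theta\qquad\text{for all }k\text{ with }0<|k|\le2J.$$

Let $I_0$ consist of the $2J+1$ central elements of $I$. For $t\in I_0$ define

$$A_\theta(t)=\{i\in\Omega\mid(x_t-x_{t-j})_i\ge\psi(j)\text{ for some $\theta$-extreme }j\}.$$

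These sets shrink as $\theta$ increases. We claim that

$$A_\theta(t)\not\subseteq A_{3\kappa\theta}(s)\qquad\text{for distinct }t,s\in I_0\text{ and }\gamma\le\theta\le\beta/2. \tag{4.3}$$

To prove this, start with $j_1=t-s$. As long as $j_l$ is not $\theta$-extreme, choose $k_l$ with $0<|k_l|\le2J$ such that $j_{l+1}=j_l+k_l$ satisfies

$$\psi(j_{l+1})\ge\psi(j_l)+\psi(k_l)-\theta .$$

We have $|j_l|\le2Jl$, and each step raises $\psi$ by more than $\beta/2$. By (4.1) the sequence has at most $J(8/\beta+1)\le\kappa$ terms. It therefore ends in a $\theta$-extreme $j$ with

$$\psi(j)\ge\psi(j_1)+\textstyle\sum_l\psi(k_l)-\kappa\theta .$$

Let the coordinate $i$ attain $\phi(t,t-j)$. Then $i\in A_\theta(t)$. By (4.2),

$$(x_s-x_{t-j})_i\le\textstyle\sum_l\phi(t-j_l,t-j_{l+1})\le\sum_l\psi(k_l)+\kappa\gamma .$$

Subtracting, we obtain $(x_t-x_s)_i\ge\psi(j_1)-2\kappa\theta$.

Now suppose that $i\in A_{3\kappa\theta}(s)$, on account of a $3\kappa\theta$-extreme integer $j'$. Then

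$$\psi(j'+j_1)+\gamma\ \ge\ (x_t-x_{s-j'})_i\ \ge\ \psi(j')+\psi(j_1)-2\kappa\theta .$$

This contradicts the extremality of $j'$, and (4.3) follows.

Put $\theta_m=(3\kappa)^m\gamma$ for $0\le m\le2N$. For each $t$, we have $A_{\theta_m}(t)\ne A_{\theta_{m+1}}(t)$ for at most $N$ of the $2N$ indices $m<2N$. So for some $m$, equality holds for at least $J+1$ elements $t\in I_0$. By (4.3), none of the corresponding $J+1$ sets is contained in another. This contradicts Sperner's theorem, by which an antichain of subsets of $\Omega$ has at most $J$ members.

II) Take $t,s$ from part I, and let $p=|t-s|$. For one fixed choice of sign, all components of $\pm(x_{u+p}-x_u)$ are at most $\beta$ for every $u\ge n_1$.

Let $k\in[1/\beta,1/\beta+J]$ be a multiple of the period of $z$. The vectors

$$w_l=\pm(x_{n_1+(l+1)p}-x_{n_1+lp}),\qquad0\le l<k,$$

have a sum of norm at most 2. So the components of some $w_l$ add up to at least $-2N\beta$. Since each of them is at most $\beta$, we get $\|w_l\|\le3N\beta$. By nonexpansiveness, $n=n_1+2J\lceil1/\beta+J\rceil$ has the required property. □

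The existence of the constant in the next lemma is an instance of the error bound of ROBINSON [16]. We need its size, which we obtain by a separation of scales in the spirit of [7].

**LEMMA 4.2.** *There is a constant $H\ge1$ such that, for all $y$ and $1\le p\le2J$,*

$$\|T^py-y\|\le1/H\quad\Longrightarrow\quad d(y)\le H\|T^py-y\| .$$

*In a $D$-rational game one may take $H=D^{O(N^22^N)}$.*

**PROOF.** Let $\mathcal A$ be the finite set of affine functions $x\mapsto(T_p\cdots T_1x-x)_i$, where $p\le2J$, $i\in\Omega$, and each $T_l$ is the affine map of a pure policy of the reduced game. At any point, each component of $T^px-x$ is the value of a member of $\mathcal A$.

Let $Z(z)$ be the set of common zeros of those members of $\mathcal A$ that vanish at $z$. It is an affine subspace containing $z$. There is a constant $H_0\ge1$ such that:

(4.4) If $f\in\mathcal A$ and $0<|f(z)|<1/H_0$, then $f$ has a zero $z'\in Z(z)$ with $\|z'-z\|\le H_0|f(z)|$.

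Indeed, there are only finitely many pairs $(Z(z),f)$. If $f$ is a non-zero constant on $Z(z)$, we require this constant to be at least $1/H_0$ in absolute value. If $f$ is not constant there, we fix a vector parallel to $Z(z)$ along which $f$ increases by one, and require its norm to be at most $H_0$.

In the $D$-rational case put $B=\Delta D^{2J}$. Each $Bf$ has integer coefficients, and those of its linear part are bounded by $B$. By Cramer's rule, $Z(z)$ contains a point with common denominator at most $N!B^N$, and the vector just mentioned can be chosen of norm at most $N!B^N$. So $H_0=N!B^{N+1}$ suffices.

Let $H=(8H_0)^{N+1}$, and suppose $0<\rho=\|T^py-y\|\le1/H$. Put $\lambda_j=4\rho(8H_0)^j$, so that $\lambda_j<1/H_0$ for $j\le N$.

Start with $z_0=y$. If some $f\in\mathcal A$ has $0<|f(z_j)|<\lambda_j$, obtain $z_{j+1}$ from (4.4). By induction $\|z_j-y\|\le\lambda_j/4$, because $\lambda_j/4+H_0\lambda_j\le\lambda_{j+1}/4$. Each step lowers the dimension of $Z(z_j)$, so the process stops at some $j\le N$.

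At that point every $f(z_j)$ is zero or at least $\lambda_j$ in absolute value. On the other hand,

$$\|T^pz_j-z_j\|\le\rho+\lambda_j/2<\lambda_j .$$

Hence $T^pz_j=z_j$, and $d(y)\le\lambda_j/4\le H\rho$. □

**THEOREM 4.3.** *For every game there is an integer $M$ such that*

$$d(T^Mx)\le d(x)-\tfrac12\min\{d(x),1\}\qquad\text{for all }x\in E^N. \tag{4.5}$$

*In a $D$-rational game one may take $M=D^{O(N^32^N)}$.*

**PROOF.** Let $M$ be the integer of lemma 4.1 for $\beta=1/(6NH)$. If $d(x)\le1$, then $\|T^{M+p}x-T^Mx\|\le d(x)/(2H)$ for some $p\le2J$. Lemma 4.2 now gives $d(T^Mx)\le d(x)/2$.

If $d(x)>1$, let $z\in\mathcal P$ be nearest to $x$. Let $x'$ be the point at distance 1 from $z$ on the segment joining them. Then

$$d(T^Mx)\le\|x-x'\|+d(T^Mx')\le d(x)-1+\tfrac12 .\qquad\square$$

**THEOREM 4.4.** (Convergence time.) *For every game there is a constant $\Theta$ with the following property. For each $x\in E^N$ there is a sequence $u(n)$, of period at most $J$, such that for all $0<\delta<1$*

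$$\|Q^nx-ng^*-u(n)\|\le\delta\qquad\text{whenever}\qquad n\ge\Theta\,\big(\bar q+\|x\|+\log(1/\delta)\big).$$

*In a $D$-rational game one may take $\Theta=D^{O(N^32^N)}$.*

**PROOF.** After the number of steps given in th. 3.2(b), the sequence $Q^nx-ng^*$ is an orbit of $T$, at distance at most $\|x-v^*\|$ from $\mathcal P$. Let $u(n)$ be the periodic orbit to which it converges.

By (4.5), a further $\lceil2\|x-v^*\|\rceil M$ steps bring the distance down to at most 1. Another $\lceil\log_2(2/\delta)\rceil M$ steps bring it down to at most $\delta/2$. Now apply (3.1). The size of $\Theta$ follows from lemma 3.1 and th. 4.3. □

**REMARK 1.** The data-transformation of SCHWEITZER [17] averages each $P_i^k$ with the $i$-th unit row, and leaves the gain of every policy unchanged. The new reduced operator is the average of the identity and a nonexpansive map. By BAILLON & BRUCK [4], $\|T^{n+1}x-T^nx\|$ is then $O(n^{-1/2})$ times the distance from $x$ to $V$. In particular $\mathcal P=V$.

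This estimate replaces lemma 4.1, and lemma 4.2 is needed only for $p=1$, where its proof gives $H=(ND)^{O(N^3)}$. Thus $\Theta=(ND)^{O(N^3)}$ after the transformation. In view of the next section, the transformation can lower the convergence time from doubly to singly exponential, even where it is not needed to ensure convergence.

## 5. LOWER BOUNDS FOR THE CONVERGENCE TIME

In the examples below, a signal is multiplied by $\varepsilon$ at every step of a very long cycle. Only what is left of it at the end of the cycle contributes to convergence.

A *clock of period $p\ge3$* is a game on a state set $C$, with zero rewards, deterministic transitions and operator $F$, together with:

- 0–1 vectors $a(t)$, indexed by $t$ modulo $p$, such that $Fa(t)=a(t+1)$;
- a state $c$ such that $a(t)_c=1$ if and only if $t\equiv0$;
- a set $C_0\subseteq C$ that meets every cycle of the transition graph.

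The clock is *reliable* if every non-zero periodic 0–1 orbit of $F$ takes the value 1 in state $c$ at some time.

Fix $0<\varepsilon\le\frac12$. The *extension* of the clock has three further states $r,m,\ell$. Its operator is

$$\begin{aligned}
Qx_i&=\max\{Fx_i,\,x_\ell\}\quad(i\in C_0),\qquad Qx_i=Fx_i\quad(i\in C\setminus C_0),\\
Qx_r&=\max\{x_c,\ \varepsilon x_r+(1-\varepsilon)x_\ell\},\\
Qx_m&=\min\{x_c,x_r\},\qquad Qx_\ell=\max\{x_\ell,x_m\}.
\end{aligned} \tag{5.1}$$

Here $g^*=0$, so $T=Q$.

**LEMMA 5.1.** *Let $x(0)$ equal $a(0)$ on $C$ and $0$ on $r,m,\ell$. Put $x(t)=Q^tx(0)$ and $\beta=\varepsilon^{p-1}$.*

(a) $a(t)_i\le x(t)_i\le\max\{a(t)_i,\,x(t)_\ell\}$ *for all $i\in C$.*

(b) $x(t)\to\underline1$, *and $1-x(t)_\ell\ge e^{-\beta t}$ for all $t$.*

(c) *If the clock is reliable, every orbit of $Q$ converges to a multiple of $\underline1$.*

**PROOF.** (a) All components stay in $[0,1]$, and $x(t)_\ell$ is non-decreasing. The operator $F$ is monotone and commutes with taking the maximum with a constant. So (a) follows by induction.

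(b) By (a), $x(t+1)_m\le x(t)_\ell$ unless $t\equiv0$. Hence $x(t)_\ell$ has a constant value $1-u_k$ for $kp+2\le t\le(k+1)p+1$, with $u_{-1}=u_0=1$. Moreover

$$1-u_{k+1}=\max\{1-u_k,\ x((k+1)p)_r\}.$$

Since $x(kp+1)_r=1$, the excess of $x_r$ over $x_\ell$ at time $kp+2$ is

$$h_k=u_k-(1-\varepsilon)u_{k-1}.$$

Assume inductively that $(1-\beta)u_{k-1}\le u_k\le u_{k-1}$. Since $\beta\le\varepsilon/2$, this gives $\varepsilon u_k/2\le h_k\le\varepsilon u_k$.

During the next $p-2$ steps we have $x_c\le x_\ell$, so each step multiplies the excess by $\varepsilon$. Thus $u_{k+1}=u_k-\varepsilon^{p-2}h_k$, and

$$(1-\beta)u_k\le u_{k+1}\le(1-\beta/2)u_k .$$

It follows that $x(t)_\ell\to1$, and that $1-x(t)_\ell\ge(1-\beta)^{t/p}\ge e^{-\beta t}$.

By (5.1), the components in $C_0$ tend to 1. So do the other components in $C$, since no cycle avoids $C_0$. Finally, so do $x_r$ and $x_m$.

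(c) By lemma 2.1(c) it suffices to consider a periodic orbit. On it, $x_\ell$ is constant, say 0, and therefore $x_m\le0$. The components in $C_0$, and hence all those in $C$, are non-negative. So they form an orbit of $F$, and so does the indicator vector of the positive ones.

If this indicator is not zero, then $x_c>0$ at some time. From then on $x_r>0$, and one period later $x_m$ becomes positive, a contradiction. So $x=0$ on $C$, which forces $x_r=x_m=0$. □

The first clock is the min-max map of maximal period due to Gunawardena and Sparrow (cf. [8], [13]).

**THEOREM 5.2.** *Let $N\ge7$, $0<\varepsilon\le\frac12$ and $p=\binom{N-4}{\lfloor(N-4)/2\rfloor}$. There is an $N$-state game with zero rewards and transition probabilities in $\{0,\varepsilon,1-\varepsilon,1\}$ such that:*

(a) *every orbit converges to a multiple of $\underline1$;*

(b) *for some 0–1 vector $x$, $\ \|e(n,x)\|\ge\exp(-\varepsilon^{p-1}n)$ for all $n$.*

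*In particular, for $\varepsilon=1/D$, every constant $\Theta$ that satisfies th. 4.4 for this game is at least $D^{p-1}$.*

**PROOF.** Let $C_0=\{1,\dots,N-4\}$ and $C=C_0\cup\{c\}$. List the subsets of $C_0$ of size $\lfloor(N-4)/2\rfloor$ as $A_t$, with $t$ modulo $p$. Put

$$Fx_i=\max_{t:\ i\in A_{t+1}}\ \min_{j\in A_t}x_j\quad(i\in C_0),\qquad Fx_c=\min_{j\in A_{-1}}x_j .$$

No $A_t$ contains another. So on $C_0$ the indicator of $A_t$ is followed by that of $A_{t+1}$, and we have a clock of period $p$.

On a non-zero periodic 0–1 orbit, the support contains some $A_t$, since otherwise the orbit would vanish. It then contains $A_{t+1},A_{t+2},\dots$ in turn, and eventually $c$. So the clock is reliable, and lemma 5.1 gives (a) and (b). For the last assertion, let $\delta\to0$ in th. 4.4. □

The second clock is a linear feedback shift register. It is made monotone by the standard device of representing each bit by two states.

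**THEOREM 5.3.** *Let $h\ge2$ and $N=6h+6$. There is a turn-based game with $N$ states, $O(N)$ alternatives and integer rewards in $[-2,2]$, in which every alternative is deterministic except for one fair coin toss, such that:*

(a) *$g^*=0$, the fixed point of $Q$ is unique up to a multiple of $\underline1$, and $Q^nx$ converges for every $x$;*

(b) *if $v(0)=0$ and $0\le n\le2^{2^h}$, then every strategy of Max that is greedy for $v(n)$ has gain $-1$ in some state.*

**PROOF.** Let $\omega$ generate the multiplicative group of the field with $2^h$ elements. Write each field element $u$ in coordinates $u_0,\dots,u_{h-1}$ with respect to the basis $1,\omega,\dots,\omega^{h-1}$. With indices modulo $h$,

$$(\omega u)_j=\varphi_j(u_{j-1},u_{h-1}).$$

Here $\varphi_0(b,b')=b'$, and for $j\ge1$ the function $\varphi_j(b,b')$ is either $b$ or $b+b'$ modulo 2.

For $0\le j<h$ and $b,b',b''\in\{0,1\}$, introduce the following states:

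- $[j,b,b']$, in which Min moves to $[j-1,b]$ or to $[h-1,b']$;
- $[j,b'']$, in which Max moves to one of the two states $[j,b,b']$ with $\varphi_j(b,b')=b''$;
- $c$, in which Min moves to one of $[1,0],\dots,[h-1,0]$.

Let $C_0$ consist of the states of Max. The *code* of $u$ is the indicator of $\{[j,u_j]\mid0\le j<h\}$.

Two applications of $F$ take the code of $u$ to the code of $\omega u$. The intermediate vector vanishes on $C_0$, and it equals 1 in state $c$ precisely when $u\in\{0,1\}$. The orbit of the code of 1 therefore defines a clock of period $p=2(2^h-1)$.

This clock is reliable. Consider a periodic 0–1 orbit, and call position $j$ *blank* when $[j,0]$ and $[j,1]$ both carry 0.

- Suppose that at some time no position is blank. Then the vector dominates a code, and by monotonicity $c$ takes the value 1 later on.
- Otherwise there is a blank at every time. In two steps, a blank at $j<h-1$ produces a blank at $j+1$, and a blank at $h-1$ makes all positions blank. This applies at both even and odd times, so the orbit is zero.

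Form the extension with $\varepsilon=\frac12$, and add two states $o_1,o_2$ of Max. In $o_1$ he may move to $[0,0]$ or $[0,1]$. In $o_2$ he may move to any state $[0,b,b']$. These moves have reward 0. In either state he may also stay, with reward $-\frac12$.

The game is turn-based and has $6h+6$ states. Its constant vectors are fixed points. By lemma 5.1(c), a periodic orbit has one constant value outside $o_1,o_2$, say 0. The recursion $x_o\mapsto\max\{0,x_o-\frac12\}$ then forces the same value in these two states. This proves (a).

Start from the vector $x(0)$ of lemma 5.1, with value 1 in $o_1$ and $o_2$. At each time, exactly one of the two sets of destinations of $o_1$ and $o_2$ contains a state where $a(t)$ equals 1, and the two sets alternate. So at every time $t$, one of the states $o_1,o_2$ has value 1 while all its destinations have value at most $x(t)_\ell$.

By lemma 5.1(b), $x(t)_\ell<\frac12$ for $t\le2^{p-2}$, and $p-2\ge2^h$. During this time, staying is the only greedy choice in that state. Staying for ever has gain $-\frac12$.

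Finally, replace each reward $q_i^k$ by $2(q_i^k+P_i^kx(0)-x(0)_i)$. The new rewards are integers in $[-2,2]$, and the new operator is conjugate to the old one under $x\mapsto2(x-x(0))$. Property (a) and the greedy choices are preserved, all gains are doubled, and the starting vector becomes 0. □

**REMARK 2.** Two states of Min are enough to make the convergence time exceed $\exp(N^k)$ for every fixed $k$. Let $C_0$ consist of disjoint deterministic cycles of coprime lengths, each carrying a single 1. Let Min choose in $c$ among one marked state from each cycle. The period $p$ is the product of the lengths, which can be $\exp((1+o(1))\sqrt{N\log N})$. Lemma 5.1(b) applies, and Min has a choice only in $c$ and $m$.

## 6. THE ULTIMATE CONVERGENCE RATE

For $x\in W$, the *ultimate convergence rate* is $\limsup_n\|e(n,x)\|^{1/n}$. Let $\Gamma(N,\varepsilon)$ be its supremum over all $x\in W$ and all $N$-state games, with real data, whose positive transition probabilities are at least $\varepsilon$.

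The upper bound below is a quantitative two-player form of the argument in th. 6.1 of [18].

**THEOREM 6.1.** *For $N\ge7$ and $0<\varepsilon\le\frac12$,*

$$2^{-N}\varepsilon^{\,2^N}\ \le\ 1-\Gamma(N,\varepsilon)\ \le\ \varepsilon^{\binom{N-4}{\lfloor(N-4)/2\rfloor}-1}.$$

**PROOF.** The second inequality follows from th. 5.2.

For the first, let $x\in W$ and $v=L(x)$. Restrict each state of the reduced game by the numbers

$$b(v)_i^k=q_i^k-g_i^*+P_i^kv-v_i ,$$

and let $U$ be the resulting operator with zero rewards. By lemma 2.2, $e(n+1,x)=Ue(n,x)$ for all large $n$. Fix such an $n$ and put $y=e(n,x)$, so that $U^ty\to0$.

Let $S_0=\{i\mid y_i>0\}$. Let $S_{t+1}$ be the set of states in which $U$ has a group all of whose alternatives lead into $S_t$ with probability one. By induction,

$$U^ty_i\ge\min_{j\in S_0}y_j\quad(i\in S_t),\qquad U^ty_i\le(1-\varepsilon^t)\|y\|\quad(i\notin S_t).$$

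The first inequality shows that $S_t$ is eventually empty. Hence no non-empty set occurs twice, and $S_{2^N}=\emptyset$.

The same argument applies to $-y$, with the roles of the players exchanged. So $\|U^{2^N}y\|\le(1-\varepsilon^{2^N})\|y\|$. The ultimate rate is therefore at most $(1-\varepsilon^{2^N})^{2^{-N}}\le1-2^{-N}\varepsilon^{2^N}$. □

If all pure policies of an MDP are unichained and aperiodic, a uniform contraction occurs within $N^2+2$ steps ([18], th. 7.1). In games this hypothesis does not prevent doubly exponential convergence time.

**THEOREM 6.2.** *Let $N$ be sufficiently large, and put $p=\lfloor(16/15)^{(N-1)/4}\rfloor$. There is an $N$-state game with zero rewards, whose positive transition probabilities are at least $1/(2N)$, such that:*

(a) *the transition matrix of every pure policy is unichained and aperiodic;*

(b) *some convergent orbit has ultimate rate $(1-2^{-p})^{1/p}$.*

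**PROOF.** Let $h=N-1$ and $C=\{1,\dots,h\}$. Choose subsets $A_t\subseteq C$, with $t$ modulo $p$, independently and uniformly (cf. KLEITMAN & SPENCER [11]).

The probability that some four of them, each possibly complemented, have an empty intersection is at most $16\binom p4(15/16)^h\le\frac23$. The probability that some state lies in all of them or in none is at most $2h2^{-p}$. Fix a choice for which neither event occurs.

For $t\ne s$ put $X_{ts}=A_t\setminus A_s$, and let $\mu_{ts}$ be the uniform distribution on this set. Then

$$X_{ts}\cap X_{t's'}=\emptyset\quad\text{only if}\quad t=s'\ \text{ or }\ s=t'. \tag{6.1}$$

The state space is $C\cup\{r\}$. Let $\nu_{ts}$ be the average of $\mu_{ts}$ and the unit mass at $r$.

- In $i\in C$, Max chooses a $t$ with $i\in A_{t+1}$, together with a bit. Min then chooses an $s$ with $i\notin A_{s+1}$. The transition law is $\nu_{t0}$ if the bit is 1 and $s=0$, and $\mu_{ts}$ otherwise.
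- In $r$, the two groups are $\{\mu_{0s}\mid s\ne0\}$ and $\{\nu_{ts}\mid t\ne s\}$.

(a) Fix a pure policy. The support of each row contains some $X_{ts}$. For $i\in C$ it contains a set $X_{t_is_i}$ with $i\in A_{t_i+1}\setminus A_{s_i+1}$.

Consider the cyclic classes of all subchains of the policy. We must show that there is only one. Each class $Z$ contains some $X_{ts}$, and it has a predecessor $Z^-$, a class from which all transitions lead into $Z$.

Suppose $X_{ab}$ is disjoint from $Z$. By (6.1), each $i\in Z^-\cap C$ has $t_i=b$ or $s_i=a$. In both cases $i\notin X_{a+1,b+1}$. So $X_{a+1,b+1}$ is disjoint from $Z^-$.

If there were two classes, some $X_{ab}$ would be disjoint from a class. Then each of the $p$ sets $X_{a+k,b+k}$ would be disjoint from some class. By (6.1), a given class is disjoint from at most two of these sets. This gives $p\le2N$, which is false for large $N$.

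(b) For $0\le\eta\le1-\lambda$, let $y(\tau,\lambda,\eta)$ be the vector equal to 1 on $A_\tau$, to $\lambda$ on $C\setminus A_\tau$, and to $\lambda+\eta$ at $r$. In a state of $A_{\tau+1}$, Max obtains 1 by choosing $t=\tau$ and the bit 0. In the other states of $C$, Min can choose $s=\tau$. It follows that

$$Qy(\tau,\lambda,\eta)=y(\tau+1,\lambda,\eta/2)\qquad\text{for }\tau\ne0 .$$

Now let $\tau=0$. Every $X_{ts}$ with $s\ne0$ meets $A_0$, so a choice $s\ne0$ in a state of $C$ costs Min at least $\lambda+(1-\lambda)/h$. Against the bit 1, the choice $s=0$ costs him $\lambda+\eta/2$. Hence

$$Qy(0,\lambda,\eta)=y(1,\ \lambda+\eta/2,\ 1-\lambda-\eta/2)\qquad\text{if }\eta\le(1-\lambda)/h .$$

Since $2^{p-1}\ge h$, the operator $Q^p$ takes $y(1,\lambda,1-\lambda)$ to a vector of the same form, with $1-\lambda$ multiplied by $1-2^{-p}$. So the orbit of $y(1,0,1)$ converges to $\underline1$ at the stated rate. □

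**REMARK 3.** If the state $r$ and the bit are deleted, (a) remains true, and the indicators of the sets $A_t$ form an orbit of period $p$. Thus in games, hypothesis (a) does not even ensure convergence.

## 7. UNIFORM CONTRACTION FACTORS

Far from $\mathcal P$, inequality (4.5) guarantees only a fixed decrease in every $M$ steps. We now determine when a fixed *factor* can be guaranteed, that is, when there is an $n$ such that

$$\|e(n,x)\|\le\tfrac12\|e(0,x)\|\qquad\text{for all }x\in E^N. \tag{7.1}$$

Let $T_0$ be the operator $T$ with all rewards replaced by zero. Let $\mathcal P_0$ be its set of periodic points, and $d_0$ the distance to $\mathcal P_0$.

**THEOREM 7.1.** *In any game, (7.1) holds for some $n$ if and only if $d$ is bounded on $\mathcal P_0$.*

**PROOF.** Note that $\|T^mx-T_0^mx\|\le2m\bar q$ for all $m$ and $x$.

Assume (7.1), and let $m\ge2n$ be a multiple of $J!$. By (3.1), $d(T^mw)\le\frac12d(w)$ for all $w$. For $w\in\mathcal P_0$ we also have $\|T^mw-w\|\le2m\bar q$. Hence $d(w)\le4m\bar q$.

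Conversely, assume that $d$ is bounded on $\mathcal P_0$. The operator $T_0$ is positively homogeneous. So th. 4.3, applied to $T_0$, gives an $m$ with $d_0(T_0^mx)\le d_0(x)/8$ for all $x$. Therefore

$$d_0(T^mx)\le d_0(x)/8+2m\bar q .$$

Maximizing over a periodic orbit of $T$ shows that $d_0\le4m\bar q$ on $\mathcal P$. Together with the assumption, this makes $|d-d_0|$ bounded. Hence $d(T^mx)\le d(x)/8+c$ for some constant $c\ge1$.

If $d(x)\ge8c$, this gives $d(T^mx)\le d(x)/4$. If $d(x)\le8c$, then by (4.5) every $M$ steps multiply $d$ by at most $1-1/(16c)$. So there is a single $n$ with $d(T^nx)\le d(x)/4$ for all $x$. Now (3.1) gives (7.1). □

For MDP's the criterion can be read off from the chain structure. In what follows, only the alternatives retained in $T$ are used.

An *end component* (cf. [6]) is a set $C$ of states such that every state of $C$ has an alternative that stays in $C$ with probability one, and these alternatives make $C$ strongly connected. The union of two overlapping end components is again an end component. So the maximal ones are disjoint.

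Let $R^*$ be the set of states that are recurrent under some pure maximal gain policy. For $v\in V$ we have $b(v)_i^k\le0$. By (2.8) of [18], a pure policy is maximal gain if and only if it uses retained alternatives in all states and has $b(v)_i^k=0$ in its recurrent states.

**THEOREM 7.2.** *For an arbitrary MDP, the following are equivalent.*

(a) *There are $n\ge1$ and $\rho<1$ such that $\|e(n,x)\|_d\le\rho\|e(0,x)\|_d$ for all $x\in W$.*

(b) *Inequality (7.1) holds for some $n$.*

(c) *Every maximal end component meets $R^*$.*

**PROOF.** Fix $v\in V$, and observe that

$$T(v+w)_i=v_i+\max_k\{b(v)_i^k+P_i^kw\}\le(v+T_0w)_i . \tag{7.2}$$

(b) ⇒ (a). The number $e(n,x)_{\max}$ decreases to 0, and $e(n,x)_{\min}$ increases to 0. Hence $\|e(n,x)\|\le\|e(n,x)\|_d\le2\|e(n,x)\|$. Apply (7.1) twice.

(a) ⇒ (c). Let $C$ be a maximal end component, and let $w_i$ be the maximal probability of ever reaching $C$ from $i$. Then $T_0w=w$.

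Consider the alternatives that stay in $Y=\{i\mid w_i=1\}$. From every state of $Y$, the set $C$ can be reached with these alternatives, by following a policy that attains $w$. So the states that can be reached from $C$ with them form an end component, which must be $C$ itself. Thus an alternative with $P_i^kw=1$ in a state $i\in C$ stays in $C$.

Let $x=v+\lambda w$ with $\lambda>0$. By (7.2), $v\le Tx\le x$. So $T^nx$ decreases to a limit, and $x\in W$. Also $\|Tx-x\|\le c$, where $c=\max|b(v)_i^k|$. By (a),

$$\|x-L(x)\|_d\le2nc/(1-\rho),$$

uniformly in $\lambda$.

Let $f$ be a pure policy attaining the maxima in $TL(x)=L(x)$, and let $P(f)$ be its transition matrix. Then $\lambda(P(f)w-w)$ is bounded uniformly in $\lambda$. As there are finitely many pure policies, $P(f)w=w$ once $\lambda$ is large. So $C$ is closed under $f$. Since $f$ is maximal gain, $C$ meets $R^*$.

(c) ⇒ (b). Let $w\in\mathcal P_0$ have period $p\le J$, and put $w(t)=T_0^tw$, with $t$ modulo $p$. Consider the process on pairs $(i,t)$ in which $t$ decreases by one at each step. Every alternative satisfies $P_i^kw(t-1)\le w(t)_i$. Call it *conserving* at $(i,t)$ if equality holds. Each pair has a conserving alternative.

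Every alternative that stays within an end component $C$ is conserving for all $t$. To see this, randomize uniformly over these alternatives. This gives an irreducible matrix $P$ on $C$, with stationary distribution $\pi>0$. The non-negative numbers $\pi_i\,(w(t)-Pw(t-1))_i$ have sum zero over $i$ and $t$, so they all vanish.

Now randomize uniformly over the conserving alternatives at every pair. A subchain of the resulting process projects onto an end component. By the previous paragraph, the projection contains the whole of a maximal end component. By (c), it meets $R^*$. So $R^*$ is reached in finite expected time. There are only finitely many possibilities for $p$ and for the sets of conserving alternatives, so this time has a bound independent of $w$.

On reaching a state of $R^*$, switch to a pure maximal gain policy under which that state is recurrent. Its subchain is an end component. So from then on the alternatives used are conserving, and they have $b(v)_i^k=0$.

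Started at $(i,n)$ and run for $n$ steps, this policy has expected terminal value $w(n)_i$ for the terminal payoff $w$. The expected sum of the numbers $b(v)$ that it collects is at least $-c'$, with $c'$ independent of $w$ and $n$. By (7.2),

$$w(n)-c'\underline1\ \le\ T^n(v+w)-v\ \le\ w(n).$$

Letting $n\to\infty$ through multiples of $J!$ gives $d(w)\le c'+\|v\|$. Th. 7.1 now yields (b). □

Statement (a) is the existence of a uniform $n$-step contraction factor in the sense of [18]. Under their assumption (H1), the set $R^*$ lies in one end component. Condition (c) then says that there is only one maximal end component, which is their condition (H2).
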